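# A Uniform Lower Bound on the Time-Domain Log-Sensitivity and Its Exact Rate for Gain Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-sensitivity of the tracking error is studied for finite-dimensional linear time-invariant systems with one uncertain parameter. For a fixed system with arbitrary eigenstructure, we find its growth rate at typical times. For exponentially decaying errors, we bound its peak at error tolerance $\epsilon$ from below in terms of the frequency-domain log-sensitivity. The constants, and the range of small $\epsilon$ covered, depend only on the system order. For gain uncertainty in stable scalar loops with integral action, this turns the identity $\mathsf S+\mathsf T=1$ into a time-domain constraint on every design. The smallest peak attainable by such loops of fixed order $N\ge2$ is

$$\log^{[N]}(1/\epsilon)-2\log^{[N+1]}(1/\epsilon)-1+o(1),\qquad \epsilon\to0,$$

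where $\log^{[N]}$ is the $N$-fold iterated logarithm.

## I. Introduction

The classical limits of feedback are statements about transfer functions. The sensitivity $\mathsf S$ and complementary sensitivity $\mathsf T$ of a loop satisfy $\mathsf S+\mathsf T=1$ for every controller, so the consequences of this identity cannot be designed away [1]. When performance is specified through an error signal $e(t)$, the corresponding measure of robustness to a parameter $\xi$ is the *log-sensitivity*

$$s(t)=\left.\frac{\xi}{e(t)}\frac{\partial e(t)}{\partial\xi}\right|_{\xi=\xi_0}.$$

O'Neil, Schirmer, Langbein, Weidner and Jonckheere [2] showed that, when the relevant modal coefficients are nonzero, $s(t)$ diverges as the error vanishes. The growth is linear for a semisimple real dominant eigenvalue, polynomial for a dominant Jordan block, and marked by periodic spikes for a dominant complex pair. These theorems concern one fixed system as $t\to\infty$. Their coefficients can be arbitrarily small, and their remainders depend on the eigenvalue gaps. They therefore do not say whether a design can be both accurate and insensitive at a given tolerance. A guaranteed bound analogous to $\mathsf S+\mathsf T=1$ is left open in [2], as is the transition from complex to repeated real eigenvalues.

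Later work on quantum control examines the trade-off statistically [3] and bounds the sensitivity from above [3], [4]. The conditioning of the matrix exponential is treated in [5], and its long-time behavior along solutions is treated in [6] for normal matrices. The time-domain Bode integral of [7] concerns the sensitivity operator of a time-varying loop. We know of no earlier lower bound on the peak of $s(t)$ that holds over all loops of a given order.

In this paper we strengthen the divergence theorems of [2] in three steps.

1. Theorem 1 removes the spectral hypotheses and gives a necessary and sufficient condition for divergence in density. This step is elementary.
2. Theorem 2 makes the analysis uniform. For any uncertainty structure, any decaying error with $e(0)=1$, and any sufficiently small tolerance, it bounds the peak log-sensitivity below by a value of the frequency-domain log-sensitivity. The constant depends only on the order, so it survives the merging of eigenvalues.
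3. Theorem 3 determines the best possible trade-off, up to an additive $o(1)$, for gain uncertainty in stable scalar loops with integral action.

Several ideas are borrowed. Lemma A1 is an integral form of Turán's first main theorem [8]. Lemma A2 is a finite-horizon form of the Hankel bounds of Boyd and Doyle [9] and of Glover, Curtain and Partington [10]. For a monotone step response under gain uncertainty, $1-s(t)$ is the convolution tail ratio from the theory of subexponential distributions [11]. Our designs imitate a long tail by a mixture of exponentials, as in [12].

Section II fixes the setting, and Section III proves the three theorems. Sections IV–VI give classical and quantum examples. The Appendix proves the estimates for exponential polynomials that we need.

## II. Preliminaries

Consider a scalar error

$$e(t,\xi)=c(\xi)\,\mathrm e^{A(\xi)t}\beta(\xi)$$

with state dimension at most $N$. The data may be real or complex and are differentiable at $\xi_0$. Write $A_0=A(\xi_0)$ and $S=A'(\xi_0)$. The model of [2] is the case in which $A$ is affine and $c,\beta$ are held fixed. Put

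$$e(t)=e(t,\xi_0),\qquad n(t)=\xi_0\,\partial_\xi e(t,\xi_0),\qquad s=n/e .$$

Let $\mathcal E_M$ be the set of exponential polynomials $\sum_i p_i(t)\mathrm e^{\lambda_it}$ with $\sum_i(1+\deg p_i)\le M$. The exponent $\lambda_i$ has multiplicity $1+\deg p_i$. A hat denotes the Laplace transform, continued as a rational function of $z$, and $j$ is the imaginary unit.

The transforms $\hat e$ and $\hat n$ are strictly proper, with denominators dividing $\det(zI-A_0)$ and its square. Hence $e\in\mathcal E_N$ and $n\in\mathcal E_{2N}$, and all exponents are eigenvalues of $A_0$. The *frequency-domain log-sensitivity* of the error is

$$\Gamma(z)=\hat n(z)/\hat e(z).$$

For a tolerance $0<\epsilon<1$, define the *peak log-sensitivity*

$$K(\epsilon)=\sup_{t\ge0}\frac{|n(t)|}{\max\{|e(t)|,\epsilon\}}. \tag{1}$$

The quotient equals $|s(t)|$ outside the tolerance band. Inside the band, variations of the error are measured against the tolerance.

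We write $\log^{[k]}$ for the $k$-fold iterate of $u\mapsto\log\max\{u,1\}$, and $\exp^{[k]}$ for the $k$-fold iterate of $\exp$. For $\nu>0$ and an interval $J$, let

$$\|f\|_{\nu,J}=\nu\int_J|f(t)|\,\mathrm e^{\nu t}\,dt .$$

**Gain uncertainty.** Let $\mathcal L_N$ be the set of real, strictly proper rational functions $L$ of McMillan degree at most $N$ that have a pole at $0$ and for which $\mathsf S=1/(1+L)$ is stable. The loop $L$ includes both plant and controller. We close the loop $\xi L$ by unity feedback, with $\xi_0=1$, and apply a unit step.

This fits the setting above. If $(A_1,b,c)$ is a minimal realization of $L$, observability provides $\beta$ with $A_1\beta=0$ and $c\beta=1$. The step error is then $c\,\mathrm e^{(A_1-\xi bc)t}\beta$, with transform $1/(z(1+\xi L))$. Differentiating and using $\mathsf S+\mathsf T=1$ gives

$$\Gamma=-\mathsf T=z\hat e-1,\qquad n=\dot e*e, \tag{2}$$

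where $*$ is convolution on $[0,t]$. Conversely, every real decaying $e\in\mathcal E_N$ with $e(0)=1$ is the error of the loop $L=1/(z\hat e)-1\in\mathcal L_N$. We define

$$K_N^*(\epsilon)=\inf_{L\in\mathcal L_N}K(\epsilon).$$

If $e=\sum_k a_k\mathrm e^{-\sigma_kt}$ with distinct $\sigma_k$, then (2) reads

$$-n(t)=\sum_k a_k^2\sigma_kt\,\mathrm e^{-\sigma_kt}+\sum_{k<l}a_ka_l\frac{\sigma_k+\sigma_l}{\sigma_k-\sigma_l}\left(\mathrm e^{-\sigma_lt}-\mathrm e^{-\sigma_kt}\right). \tag{3}$$

## III. Log-Sensitivity of the Error

### A. A Fixed System

For a nonzero exponential polynomial $f$, let $\alpha(f)$ be the largest real part of a pole of $\hat f$. Let $\ell(f)$ be the largest order of a pole with that real part. We say that $s$ *diverges in density* if, for every $M$, the fraction of $[1,T]$ on which $|s|\le M$ tends to zero as $T\to\infty$.

**Theorem 1.** *Suppose that neither $e$ nor $n$ vanishes identically. Put $\gamma=\alpha(n)-\alpha(e)$ and $\kappa=\ell(n)-\ell(e)$. For $t$ uniformly distributed on $[1,T]$, the quotient $s(t)/(t^\kappa\mathrm e^{\gamma t})$ converges in distribution, as $T\to\infty$, to an almost surely finite and nonzero random variable $Z$. In particular, $s$ diverges in density if and only if $\gamma>0$, or $\gamma=0$ and $\kappa>0$.*

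*Proof.* Partial fractions give

$$e(t)=t^{\ell(e)-1}\mathrm e^{\alpha(e)t}\big(F(t)+O(1/t)\big),\qquad n(t)=t^{\ell(n)-1}\mathrm e^{\alpha(n)t}\big(G(t)+O(1/t)\big),$$

where $F$ and $G$ are nonzero finite sums of terms $a\mathrm e^{j\omega t}$ with $\omega$ real.

Let $\varpi=(\varpi_1,\dots,\varpi_r)$ be a basis of the additive group generated by their frequencies. Then $F(t)=\mathcal F(\varpi t)$ and $G(t)=\mathcal G(\varpi t)$ for nonzero trigonometric polynomials $\mathcal F,\mathcal G$ on the $r$-torus. Both vanish only on null sets.

By the Kronecker–Weyl theorem, $\varpi t$ converges in distribution to a uniform point $\vartheta$ of the torus. The remainders tend to zero in probability. The continuous mapping theorem now gives the limit $Z=\mathcal G(\vartheta)/\mathcal F(\vartheta)$.

If $t^\kappa\mathrm e^{\gamma t}\to\infty$, then $s$ diverges in density because $Z$ has no atom at zero. Otherwise $t^\kappa\mathrm e^{\gamma t}$ is bounded on $[1,\infty)$, and the distributions of $s(t)$ are tight. ∎

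**Corollary 1.** *In Theorem 1, let the data be real and $\gamma=0$. Suppose that the only poles of $\hat e$ and $\hat n$ with real part $\alpha(e)$ are $\lambda$ and $\bar\lambda$. With $\ell=\ell(e)$, put*

$$\mu=\frac{(\ell-1)!}{(\ell+\kappa-1)!}\lim_{z\to\lambda}(z-\lambda)^\kappa\,\Gamma(z).$$

*If $\lambda$ is real, then $s(t)/t^\kappa\to\mu$. Otherwise $Z$ is Cauchy distributed with location $\operatorname{Re}\mu$ and scale $|\operatorname{Im}\mu|$, where scale zero means a constant.*

*Proof.* The term $(z-\lambda)^{-m}$ is the transform of $t^{m-1}\mathrm e^{\lambda t}/(m-1)!$. In the real case, $F$ and $G$ are therefore constants with ratio $\mu$. Otherwise $F=\operatorname{Re}(a\mathrm e^{j\omega t})$ and $G=\operatorname{Re}(\mu a\mathrm e^{j\omega t})$, with $a\ne0$ and $\omega=\operatorname{Im}\lambda$. Thus $G/F=\operatorname{Re}\mu-\operatorname{Im}\mu\,\tan(\omega t+\arg a)$. ∎

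**Remark 1.** Corollary 1 contains the three growth regimes of [2]. The case $\gamma>0$ is an additional regime, caused by a mode that is absent from the nominal error. For example, take

$$A=\begin{bmatrix}-1&\xi-1\\0&-2\end{bmatrix},\quad c=\begin{bmatrix}1&1\end{bmatrix},\quad \beta=\begin{bmatrix}0\\1\end{bmatrix},\quad \xi_0=1 .$$

Then $s(t)=\mathrm e^t-1$.

### B. A Bound Uniform over All Systems

Define the constants

$$Q=(1+16N^2)^N,\quad \theta=\frac1{24NQ},\quad B=\frac{4N}\theta\log\frac{4N}\theta,\quad C_N=12N^22^NB+24NQ^2 .$$

They satisfy $\log C_N=O(N\log 2N)$.

**Theorem 2.** *Suppose that $e(0)=1$ and that the poles of $\hat e$ lie in the open left half-plane. Let $d\le N$ be the number of distinct real parts of these poles. If*

$$R:=C_N^{-1}\log^{[d]}(1/\epsilon)\ge1,$$

*then there is a point $z$ with $\operatorname{Re}z<0$, outside the spectrum of $A_0$, such that*

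$$|\operatorname{Re}z|\,|\hat e(z)|\ge R\qquad\text{and}\qquad K(\epsilon)\ge C_N^{-1}|\Gamma(z)| .$$

No condition is placed on the uncertainty structure, the Jordan form, the residues or the eigenvalue gaps.

The proof looks for an exponential weight under which the error has large mass, little of which lies near the end of the horizon. For $\Lambda\ge1$, call a pair $(\nu,T)$ of positive numbers *settled at level $\Lambda$* if

$$\|e\|_{\nu,[0,T]}=\Lambda,\qquad \|e\|_{\nu,[T/2,T]}\le\theta\Lambda .$$

The next two lemmas use the hypotheses of Theorem 2 on $e$. The first converts a settled pair into a point $z$.

**Lemma 1.** *If $(\nu,T)$ is settled at level $\Lambda$ and $\nu T\le\log(1/\epsilon)$, then some $z$ with $\operatorname{Re}z<0$, outside the spectrum of $A_0$, satisfies*

$$|\operatorname{Re}z|\,|\hat e(z)|\ge\frac{\Lambda}{4N},\qquad |\Gamma(z)|\le24NQ^2K(\epsilon).$$

*Proof.* The spectrum has at most $N$ real parts. We can therefore choose $\nu'\in[\nu,\nu+1/T]$ such that $-\nu'$ is at distance at least $1/(4NT)$ from all of them. On $[0,T]$ we have $\mathrm e^{\nu t}\le\mathrm e^{\nu't}\le3\mathrm e^{\nu t}$. Put $I=\Lambda/\nu$.

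Apply Lemma A2 to $e(t)\mathrm e^{\nu't}$ on $[0,T/2]$. It gives $z$ with $\operatorname{Re}z=-\nu'$ and

$$\Big|\int_0^{T/2}e(t)\mathrm e^{-zt}dt\Big|\ge\frac{(1-\theta)I}{2N}.$$

By analytic continuation, $\hat e(z)$ differs from this integral by $\mathrm e^{-zT/2}\hat f(z)$, where $f(t)=e(t+T/2)$. Lemma A3, with $\tau=T/2$ and $\Delta=1/(4NT)$, bounds the difference by

$$Q\int_{T/2}^T|e(t)|\mathrm e^{\nu't}dt\le3Q\theta I=\frac I{8N}.$$

Hence $|\hat e(z)|\ge I/(4N)$, which proves the first inequality.

Next apply Lemma A3 to $n\in\mathcal E_{2N}$ with $\tau=T$. By (1),

$$|\hat n(z)|\le3Q^2K(\epsilon)\int_0^T\big(|e(t)|+\epsilon\big)\mathrm e^{\nu t}dt\le3Q^2K(\epsilon)\Big(I+\frac{\epsilon\,\mathrm e^{\nu T}}\nu\Big)\le6Q^2K(\epsilon)I .$$

The last step uses $\epsilon\,\mathrm e^{\nu T}\le1\le\Lambda$. Dividing by $|\hat e(z)|$ proves the second inequality. ∎

The second lemma shows that each decay rate can postpone settling by at most one exponentiation. Let $-\sigma_1<\dots<-\sigma_d<0$ be the real parts of the poles of $\hat e$. Define $T_i$ and $w_i$ by

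$$\|e\|_{\sigma_i,[0,T_i]}=\Lambda,\qquad w_i=3B\max\{\sigma_iT_i,1\}. \tag{4}$$

Each $T_i$ exists. Indeed, if $\|e\|_{\sigma_i,[0,\infty)}$ were finite, then $\hat e$ would be bounded on $\operatorname{Re}z>-\sigma_i$.

**Lemma 2.** *For every $\Lambda\ge1$ there are an index $k\le d$ and a pair $(\nu,T)$ settled at level $\Lambda$ such that*

$$w_1\le3BN2^N\Lambda,\qquad w_{i+1}\le\mathrm e^{w_i}\quad(1\le i<k),\qquad \nu T\le w_k .$$

*Proof.* Lemma A1 at $t=0$ gives $1\le N2^N\Lambda/(\sigma_1T_1)$, and the bound on $w_1$ follows.

For a given $i$, put

$$Y=\max\{\sigma_iT_i,1\},\qquad \tau=Y/\sigma_i,\qquad T=B\tau .$$

The function $\nu\mapsto\|e\|_{\nu,[0,T]}$ increases continuously from $0$ to $\infty$. Let $\nu$ be the point where it equals $\Lambda$. Since $T>T_i$, we have $\nu<\sigma_i$, and so $\nu T\le BY\le w_i$.

We claim that if this pair is not settled, then $i<d$ and $w_{i+1}\le\mathrm e^{w_i}$. The lemma follows by taking $k$ to be the first index whose pair is settled. So assume that

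$$\|e\|_{\nu,[T/2,T]}>\theta\Lambda. \tag{5}$$

*Step 1: the weight is separated from the fast modes.* Let $\Delta=\sigma_i-\nu$. Since $T_i\le\tau\le T/2$, (5) gives

$$\Lambda\le\|e\|_{\sigma_i,[0,\tau]}\le\frac{\sigma_i}\nu\,\mathrm e^{\Delta\tau}\|e\|_{\nu,[0,\tau]}<\frac{\sigma_i}\nu\,\mathrm e^{\Delta\tau}(1-\theta)\Lambda .$$

Because $\tau\ge1/\sigma_i$, both $\nu/\sigma_i$ and $\mathrm e^{-\Delta\tau}$ are at least $1-\Delta\tau$. Either $\Delta\tau>1$ or $(1-\Delta\tau)^2<1-\theta$. In both cases $\Delta\tau\ge\theta/2$.

*Step 2: the fast modes are removed.* Let $h=T/(2N)$ and $(\mathcal Df)(t)=f(t-h)$. Define

$$g=\prod_{\operatorname{Re}\lambda\le-\sigma_i}\big(1-\mathrm e^{\lambda h}\mathcal D\big)\,e,$$

where the product runs over the exponents of $e$ with multiplicity. The product annihilates the corresponding modes. Thus $g=0$ if $i=d$. Otherwise $g\in\mathcal E_N$, and its exponents have real part at least $-\sigma_{i+1}$. For $t\ge T/2$, the value $g(t)$ involves only values of $e$ on $[0,t]$.

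By Step 1, each $\lambda$ in the product satisfies

$$|\mathrm e^{\lambda h}|\,\mathrm e^{\nu h}\le\mathrm e^{-\Delta h}\le\mathrm e^{-B\theta/(4N)}=\frac\theta{4N}.$$

Expanding the product gives

$$\|g-e\|_{\nu,[T/2,T]}\le\Big[\Big(1+\frac\theta{4N}\Big)^N-1\Big]\Lambda\le\frac{\theta\Lambda}2 .$$

By (5), $\|g\|_{\nu,[T/2,T]}>\theta\Lambda/2$. Hence $i<d$, and some $t_*\in[T/2,T]$ satisfies

$$|g(t_*)|\ge\tfrac12\theta\Lambda\,\mathrm e^{-\nu T}\ge\tfrac12\theta\Lambda\,\mathrm e^{-BY}. \tag{6}$$

*Step 3: the remaining modes bound $T_{i+1}$.* If $T_{i+1}\le2T$, then $\sigma_{i+1}T_{i+1}\le2BY$.

Suppose instead that $T_{i+1}>2T$. Each $\lambda$ in the product satisfies $|\mathrm e^{\lambda h}|\mathrm e^{\sigma_{i+1}h}\le1$, so $\|g\|_{\sigma_{i+1},[T/2,T_{i+1}]}\le2^N\Lambda$. Lemma A1 on $[t_*,t_*+T_{i+1}/2]$ yields

$$|g(t_*)|\le\frac{N2^{2N+1}\Lambda}{\sigma_{i+1}T_{i+1}}.$$

Comparison with (6) gives

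$$\sigma_{i+1}T_{i+1}\le N2^{2N+2}\theta^{-1}\mathrm e^{BY}\le\mathrm e^{2BY},$$

since $N2^{2N+2}/\theta\le\mathrm e^B$ and $Y\ge1$. In both cases $w_{i+1}\le3B\mathrm e^{2BY}\le\mathrm e^{3BY}=\mathrm e^{w_i}$. ∎

*Proof of Theorem 2.* Apply Lemma 2 with $\Lambda=4NR$. Then $w_1\le C_NR=\log^{[d]}(1/\epsilon)$, so

$$\nu T\le\exp^{[d-1]}(w_1)\le\log(1/\epsilon).$$

Lemma 1 supplies the required point. ∎

**Corollary 2.** *For every $L\in\mathcal L_N$ and every $0<\epsilon<1$, with $d\le N$ as in Theorem 2,*

$$K(\epsilon)\ge C_N^{-2}\log^{[d]}(1/\epsilon)-C_N^{-1}.$$

*Proof.* The bound is trivial if $R<1$. Otherwise (2) gives $|\Gamma(z)|\ge|z||\hat e(z)|-1\ge R-1$ at the point supplied by Theorem 2. ∎

**Remark 2.** For a general structure, let $\Psi(R)$ be the infimum of $|\Gamma|$ over the set where $\operatorname{Re}z<0$ and $|\operatorname{Re}z||\hat e(z)|\ge R$. Theorem 2 gives $K(\epsilon)\ge\Psi(R)/C_N$. These sets shrink to the poles of $\hat e$ as $R\to\infty$. Hence $\Psi(R)\to\infty$ exactly when every pole of $\hat e$ is also a pole of $\Gamma$.

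### C. The Optimal Trade-Off for Gain Uncertainty

**Theorem 3.** *For $\epsilon\le1/\mathrm e$ we have $K_1^*(\epsilon)=\log(1/\epsilon)$. For each fixed $N\ge2$, as $\epsilon\to0$,*

$$K_N^*(\epsilon)=\log^{[N]}(1/\epsilon)-2\log^{[N+1]}(1/\epsilon)-1+o(1).$$

*This value is attained, up to $o(1)$, by loops that depend on $\epsilon$ and have real closed-loop poles and a monotone step response.*

*Proof.* For $N=1$ we have $e=\mathrm e^{-u}$ and $|n|=u\mathrm e^{-u}$ with $u=\sigma t$. The supremum in (1) occurs at $u=\log(1/\epsilon)$.

Now fix $N\ge2$ and put $D=\log^{[N-1]}(1/\epsilon)$.

**Upper bound.** For a parameter $M\ge5$, set $q=M^{-2}$, $p=1-q$, $\sigma_k=q^{k-1}$ and

$$a_2=\frac{\mathrm e^{-1-pM}}{p(M-3)},\qquad a_{k+1}=\exp\Big(-\frac{p(M-3)}{a_k}\Big)\quad(2\le k\le N),\qquad a_1=1-\sum_{k=2}^Na_k .$$

Since $a_2\le\mathrm e^{-5}$ and $a_{k+1}\le\mathrm e^{-1/a_k}\le a_k/2$, all $a_k$ lie in $(0,1)$. Write $u_k=\sigma_kt$ and $v_k=a_k\mathrm e^{-u_k}$. Take the loop whose error is $e=\sum_{k=1}^Nv_k$. By (3),

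$$|n|\le\sum_{k=1}^Na_ku_kv_k+2\sum_{k=2}^Nv_k. \tag{7}$$

We use the identity $\max_u(u-m)\mathrm e^{-pu}=\mathrm e^{-1-pm}/p$. With $m=(M-3)/a_k$ and $u_k=pu_k+u_{k+1}$, it gives

$$a_ku_kv_k\le(M-3)v_k+v_{k+1}\qquad(2\le k\le N). \tag{8}$$

For the first two modes we claim that

$$a_1u_1v_1+a_2u_2v_2\le Mv_1+(M-2)v_2+v_3. \tag{9}$$

If $u_2\le1$, the same identity with $m=M$ gives $(a_1u_1-M)v_1\le(M-3)v_2$. Also $a_2u_2v_2\le v_2$, so (9) holds.

If $u_2>1$, then $u_1>M^2$, and $u_1\mathrm e^{-pu_1}\le M^2\mathrm e^{1-M^2}\le a_2$. Hence $a_1u_1v_1\le v_2$, and (9) follows from (8) with $k=2$.

Inserting (9), and (8) for $k\ge3$, into (7) yields $|n|\le Me+a_{N+1}$. Therefore

$$K(\epsilon)\le M+1/M\qquad\text{whenever }\epsilon\ge Ma_{N+1}. \tag{10}$$

Let $D_M=\log(1/a_3)=p^2(M-3)^2\mathrm e^{1+pM}$. Since $1/a_{k+1}\ge\exp(1/a_k)$,

$$\frac1{Ma_{N+1}}\ge\frac{\exp^{[N-1]}(D_M)}M\ge\exp^{[N-1]}(D_M-\log M).$$

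Thus (10) applies if

$$D\le D_M-\log M. \tag{11}$$

As $M\to\infty$, we have $D_M\sim M^2\mathrm e^{M+1}$. For any fixed $\delta>0$, the choice $M=\log D-2\log\log D-1+\delta$ therefore satisfies (11) for small $\epsilon$. This proves the upper bound.

**Lower bound.** Take any sequence of tolerances $\epsilon\to0$ and loops in $\mathcal L_N$, and write $K=K(\epsilon)$. Corollary 2 gives $K\to\infty$. We prove that

$$D\le(1+o(1))K^2\mathrm e^{K+1}, \tag{12}$$

which implies $K\ge\log D-2\log\log D-1-o(1)$. We may assume $D\ge K^2\mathrm e^K$. All implied constants depend only on $N$.

*Step 1: every pole must be used.* Apply Lemma 2 with $\Lambda=4N(24NQ^2K+2)=O(K)$. If $\nu T\le\log(1/\epsilon)$, then Lemma 1 and (2) would give

$$24NQ^2K+1\le|\Gamma(z)|\le24NQ^2K .$$

Hence $\log(1/\epsilon)<\nu T\le w_k$. The recursion in Lemma 2 now gives

$$\log^{[k-i+1]}(1/\epsilon)\le w_i\qquad(1\le i\le k).$$

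If $k<N$, the case $i=1$ gives $D=O(K)$, contrary to our assumption. So $k=d=N$. Since $\hat e$ is real and has degree at most $N$, its poles are real and simple. The cases $i=2$ and $i=3$ give

$$\sigma_2T_2\ge\frac D{3B},\qquad\text{and}\qquad \sigma_3T_3\ge\frac{\mathrm e^D}{3B}\quad\text{if }N\ge3. \tag{13}$$

Rescaling time preserves $K$ and each $\sigma_iT_i$. We therefore take $\sigma_1=1$ and write $\sigma=\sigma_2<1$.

*Step 2: reduction to two modes.* Let $\phi_\rho(t)=\mathrm e^{-\rho t}$, $g=e+\dot e$ and $a=g(0)$. Then $e=\phi_1+g*\phi_1$, and the exponents of $g$ are $-\sigma_2,\dots,-\sigma_N$. Lemmas A4 and A1, with (4) and (13), give

$$|a|=O\Big(\frac\Lambda{\sigma_2T_2}\Big)=O(K/D)=O(\mathrm e^{-K}/K). \tag{14}$$

Put $\psi=\phi_\sigma*\phi_1$, $e_0=\phi_1+a\psi$ and $n_0=\dot e_0*e_0$. From the definition of $\psi$ and the identity $\dot\psi=\phi_1-\sigma\psi$,

$$0\le\psi\le\min\{1,t\mathrm e^{-\sigma t}\},\qquad|\dot\psi|\le(1+t)\mathrm e^{-\sigma t},\qquad\int_0^\infty|\dot\psi|\,dt\le2. \tag{15}$$

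We claim that

$$|n_0(t)|\le K|e_0(t)|+\eta\quad(0\le t\le D/\sigma),\qquad \eta=O(D^2\mathrm e^{-D}). \tag{16}$$

If $N=2$, then $e=e_0$, and (16) follows from (1) and $\epsilon\le\mathrm e^{-D}$.

If $N\ge3$, the function $g_2=g+\dot g/\sigma$ has exponents $-\sigma_3,\dots,-\sigma_N$. By (13), $D/\sigma\le T_3/2$ for small $\epsilon$. Two applications of Lemma A4 give $\|g_2\|_{\sigma_3,[0,T_3]}=O(\Lambda)$. Lemma A1 then gives

$$|g_2|\le\zeta\quad\text{on }[0,D/\sigma],\qquad \zeta=O(K\mathrm e^{-D}).$$

The function $g_0=g-a\phi_\sigma$ solves $g_0+\dot g_0/\sigma=g_2$ with $g_0(0)=0$. On this interval it therefore satisfies $|g_0|\le\zeta$ and $|\dot g_0|\le2\sigma\zeta$. Since $e-e_0=g_0*\phi_1$ and $\dot e-\dot e_0=\dot g_0*\phi_1$, we get

$$|e-e_0|\le\zeta,\qquad|\dot e-\dot e_0|\le2\sigma\zeta .$$

By (14) and (15), $|e|\le2$ on the interval and $\int_0^\infty|\dot e_0|\,dt\le2$. Hence

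$$|n-n_0|\le|(\dot e-\dot e_0)*e|+|\dot e_0*(e-e_0)|\le4\zeta D+2\zeta .$$

Together with $|n|\le K(|e_0|+\zeta+\epsilon)$, this proves (16).

*Step 3: the two modes are widely separated.* By (15), $n_0=-t\mathrm e^{-t}+O(|a|t^3\mathrm e^{-\sigma t})$ for $t\ge1$. Evaluating (16) at $t=K+1$ and using (14) gives

$$\mathrm e^{-K-1}\le O\big(K^2\mathrm e^{-K-\sigma K}\big)+\eta .$$

Since $\eta=o(\mathrm e^{-K})$, it follows that $\mathrm e^{\sigma K}=O(K^2)$. Thus $\sigma\to0$.

*Step 4: the slow amplitude cannot be too small.* With $m=a/(1-\sigma)\to0$, we have $e_0=(1-m)\mathrm e^{-t}+m\mathrm e^{-\sigma t}$. By (3),

$$-n_0=(1-m)^2t\mathrm e^{-t}+m^2\sigma t\,\mathrm e^{-\sigma t}+m(1-m)\frac{1+\sigma}{1-\sigma}\big(\mathrm e^{-\sigma t}-\mathrm e^{-t}\big). \tag{17}$$

In particular, $|n_0|=t\mathrm e^{-t}+O(|m|)$ and $|e_0|\le\mathrm e^{-t}+|m|$. At $t=K+1$, (16) gives $\mathrm e^{-K-1}\le(K+O(1))|m|+\eta$. Therefore

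$$u:=\frac{K+3}{|m|}\le(1+o(1))K^2\mathrm e^{K+1}. \tag{18}$$

*Step 5: the slow amplitude limits the tolerance.* If $D\le u$, then (12) follows from (18). Otherwise we may evaluate (16) at $t=u/\sigma\ge2u$.

The second term of (17) equals $(K+3)|m|\mathrm e^{-u}$, and the third has modulus $(1+o(1))|m|\mathrm e^{-u}$. Moreover,

$$(t+K)\mathrm e^{-t}\le4u\mathrm e^{-2u}=o(|m|\mathrm e^{-u}),$$

because $|m|\ge1/u$. Thus

$$|n_0|\ge(K+2-o(1))|m|\mathrm e^{-u},\qquad K|e_0|\le(K+o(1))|m|\mathrm e^{-u}.$$

Now (16) gives $|m|\mathrm e^{-u}\le\eta$. Since $|m|\ge1/u>1/D$, we obtain $\mathrm e^{D-u}=O(D^3)$. Hence $D\le(1+o(1))u$, and (18) proves (12). ∎

Let $\log^*u$ be the least $k$ with $\log^{[k]}u\le1$.

**Corollary 3.** *Fix $K_0\ge5.2$. As $\epsilon\to0$, the least $N$ for which some $L\in\mathcal L_N$ has $K(\epsilon)\le K_0$ is $(1+o(1))\log^*(1/\epsilon)$.*

*Proof.* By (10) and (11) with $M=5$, the order $N=\log^*(1/\epsilon)+1$ suffices. Conversely, Corollary 2 forces $\log^{[N]}(1/\epsilon)\le C_N(C_NK_0+1)$. So $N\to\infty$, and the growth of $C_N$ gives $\log^*(1/\epsilon)\le N+o(N)$. ∎

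**Remark 3.** The function $\log^{[d]}$ in Theorem 2 cannot be replaced by one of larger order. For small $\epsilon$, the loops of Theorem 3 with $N=d$ have $K(\epsilon)\le\log^{[d]}(1/\epsilon)$. By (2), any $z$ with $|\Gamma(z)|\le CK(\epsilon)$ then satisfies $|\operatorname{Re}z||\hat e(z)|\le C\log^{[d]}(1/\epsilon)+1$.

## IV. Classical Example – Spring-Mass System

Consider the state-feedback design of [2], with a real Hurwitz matrix $A_0$, reference gain $k_0=-(cA_0^{-1}b)^{-1}$ and error

$$e(t,\xi)=-k_0\,c\,\mathrm e^{A(\xi)t}A_0^{-1}b .$$

Here $z\hat e=1-k_0c(zI-A_0)^{-1}b$. If $S=\pm bc$, then

$$\Gamma=\pm\xi_0\,c(zI-A_0)^{-1}b=\pm\frac{\xi_0}{k_0}(1-z\hat e).$$

This is a constant multiple of (2). Every such design therefore satisfies $K(\epsilon)\ge|\xi_0/k_0|\,K_N^*(\epsilon)$.

A unit mass with uncertain spring constant $\xi_0>0$ is of this form. For closed-loop poles $\lambda_1,\lambda_2$, it has

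$$k_0=\lambda_1\lambda_2,\qquad\Gamma(z)=\frac{-\xi_0}{(z-\lambda_1)(z-\lambda_2)} .$$

With $\xi_0=4$ and poles $-2,-5$, Corollary 1 gives the slope of magnitude $4/3$ found in [2]. With poles $-\sigma\pm j\omega$, the limit law of $s(t)/t$ is Cauchy with scale $\xi_0/(2\omega)$. This scale blows up at critical damping, where $s(t)\sim-\xi_0t^2/6$. Corollary 2, by contrast, gives one bound for all $\omega\ge0$:

$$K(\epsilon)\ge\frac{\xi_0}{\sigma^2+\omega^2}\Big(C_2^{-2}\log(1/\epsilon)-C_2^{-1}\Big).$$

Multiplying both poles by $h$ divides $K(\epsilon)$ by $h^2$. For general uncertainty structures there is thus no positive lower bound in terms of $N$ and $\epsilon$ alone. A structure-dependent quantity such as $\Gamma$ must appear in Theorem 2.

## V. Classical Example – Integrator with Lag Compensation

Take the plant $\xi/z$. Every stabilizing proportional controller has $K(\epsilon)=\log(1/\epsilon)$ for $\epsilon\le1/\mathrm e$. This is about $13.8$ at $\epsilon=10^{-6}$ and $27.6$ at $\epsilon=10^{-12}$.

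The construction in Theorem 3 with $N=2$ and $M=5$ has $q=0.04$, $a_2\approx1.577\times10^{-3}$ and

$$L(z)=\frac{(a_1+a_2q)z+q}{z(z+a_1q+a_2)}\approx\frac{0.99849z+0.04}{z(z+0.04151)} .$$

Here $D_5>1217$, so (10) gives $K(\epsilon)\le5.2$ for every $\epsilon\ge10^{-500}$.

The nearly cancelling pole and zero add a slow mode of amplitude $a_2$. It takes over before the log-sensitivity of the fast mode becomes large. Its own log-sensitivity grows by only $a_2$ per time constant. The price is a slower tail in the step response.

## VI. Quantum Examples – Excitation Loss and State Transfer

### A. Network with One Lossy Site

Let $H$ be any Hermitian single-excitation Hamiltonian on $N$ sites. Suppose that site $1$ is initially excited and decays at an uncertain rate with nominal value $\xi_0>0$. Take as the error the residual amplitude

$$e(t,\xi)=\langle1|\exp\!\big[t\big(-jH-\tfrac\xi2|1\rangle\langle1|\big)\big]|1\rangle .$$

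Then $\hat e=G/(1+\xi_0G/2)$ with $G=\langle1|(zI+jH)^{-1}|1\rangle$, and $\Gamma=-\xi_0\hat e/2$. For $\operatorname{Re}z>0$ we have $\operatorname{Re}G>0$ and hence $|\hat e|\le2/\xi_0$. So all poles of $\hat e$ lie in the open left half-plane.

The numerical range of $A_0$ has real parts in $[-\xi_0/2,0]$. If $\nu=-\operatorname{Re}z>\xi_0$, it follows that $\nu|\hat e(z)|\le\nu/(\nu-\xi_0/2)<2$. When $R\ge2$, the point of Theorem 2 therefore has $\nu\le\xi_0$, and $|\Gamma(z)|\ge R/2$. Consequently, for every $H$,

$$K(\epsilon)\ge\frac{\log^{[N]}(1/\epsilon)}{2C_N^2}\qquad\text{whenever }\log^{[N]}(1/\epsilon)\ge2C_N .$$

This bound concerns the complex amplitude, including its phase.

### B. Closed Spin Chain

The transfer error of a closed chain does not decay, so Theorem 2 does not apply. Theorem 1 does apply, and it needs no commensurability of the frequencies. For two spins with coupling $\xi$, we have $e=\cos^2\xi t$ and $s=-2\xi_0t\tan\xi_0t$. At a uniformly chosen read-out time, $s(t)/t$ is asymptotically Cauchy with scale $2|\xi_0|$.

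## VII. Discussion and Conclusions

For gain uncertainty in stable scalar loops with integral action, the divergence found in [2] is a constraint on all designs of a given order. Its size differs greatly from what a single design suggests. Every fixed loop has $\gamma=0$ and $\kappa=\ell(e)\ge1$ by (2), so its log-sensitivity grows at least linearly at typical times. A loop tuned to the tolerance gains one logarithm with each added pole, and complex poles, repeated poles or overshoot cannot improve this asymptotic value.

Several questions remain. The constant $C_N$ is large, and we have not tried to optimize it. The exact optimum is established only for the class $\mathcal L_N$, and a prescribed plant or settling time may force a larger value. Finally, the results concern differential perturbations of time-invariant systems. Finite perturbations and time-varying controls require further work.

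## Appendix

The following estimates do not depend on the separation of the exponents. Products run over exponents with multiplicity.

### A. Persistence of Slow Modes

**Lemma A1.** *Let $\nu,\tau>0$ and $t\ge0$. If all exponents of $f\in\mathcal E_M$ have real part at least $-\nu$, then*

$$|f(t)|\le\frac{M2^M}{\nu\tau}\,\|f\|_{\nu,[t,t+\tau]} .$$

*Proof.* The exponents $\mu$ of $F(t)=f(t)\mathrm e^{\nu t}$ have nonnegative real part. Let $\mathcal S_hF(t)=F(t+h)$ for $h>0$. Then $\prod_\mu(1-\mathrm e^{-\mu h}\mathcal S_h)F=0$, so

$$|F(t)|\le\sum_{i=1}^M\binom Mi|F(t+ih)| .$$

Integrating over $0<h<\tau/M$ gives $(\tau/M)|F(t)|\le2^M\int_t^{t+\tau}|F|$. Finally, $|f(t)|\le|F(t)|$. ∎

### B. Finite-Horizon Hankel Bound

**Lemma A2.** *For $f\in\mathcal E_M$ and $\tau>0$,*

$$\int_0^\tau|f(t)|\,dt\le2M\max_{\omega\in\mathbb R}\Big|\int_0^\tau f(t)\mathrm e^{-j\omega t}dt\Big| .$$

*Proof.* The maximum, which we call $W$, exists by the Riemann–Lebesgue lemma. The operator on $L^2[0,\tau/2]$ with kernel $f(t+u)$ has rank at most $M$. Up to a reflection, it is a compression of convolution with $f\mathbf 1_{[0,\tau]}$. By Plancherel's theorem, its singular values $\varsigma_i$ are at most $W$.

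Its singular value decomposition reads $f(t+u)=\sum_i\varsigma_i\,p_i(t)q_i(u)$, with at most $M$ terms and with $p_i,q_i$ continuous and of unit $L^2$ norm. By continuity this identity holds on the diagonal. The Cauchy–Schwarz inequality gives

$$\tfrac12\int_0^\tau|f(t)|\,dt=\int_0^{\tau/2}|f(2t)|\,dt\le\sum_i\varsigma_i\le MW. \qquad\blacksquare$$

### C. Continuation of the Laplace Transform

**Lemma A3.** *Let $f\in\mathcal E_M$ and $\tau,\Delta>0$. If $|\operatorname{Re}(\lambda-z)|\ge\Delta$ for every exponent $\lambda$ of $f$, then*

$$|\hat f(z)|\le\Big(1+\frac{2M}{\Delta\tau}\Big)^M\int_0^\tau|f(t)\mathrm e^{-zt}|\,dt .$$

*Proof.* Replacing $f$ by $f(t)\mathrm e^{-zt}$, we may take $z=0$. Extend $f$ by zero to $t<0$, and let $\mathcal D$ be the delay by $h=\tau/M$.

The function $g=\prod_\lambda(1-\mathrm e^{\lambda h}\mathcal D)f$ is supported in $[0,\tau]$. Its transform is $\hat g(w)=\hat f(w)\prod_\lambda(1-\mathrm e^{(\lambda-w)h})$ for large $\operatorname{Re}w$, and hence also at $w=0$ by continuation. Since $|\hat g(0)|\le\prod_\lambda(1+|\mathrm e^{\lambda h}|)\int_0^\tau|f|$, we obtain

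$$|\hat f(0)|\le\prod_\lambda\frac{1+|\mathrm e^{\lambda h}|}{|1-\mathrm e^{\lambda h}|}\int_0^\tau|f(t)|\,dt .$$

Each factor is at most $\coth(\Delta h/2)\le1+2/(\Delta h)$. ∎

### D. Derivative Bound

**Lemma A4.** *There is a constant $c_N$ with the following property. If the exponents of $f\in\mathcal E_N$ lie in the real interval $[-\sigma,0]$, and if $0<\nu\le\sigma$ and $T\ge1/\sigma$, then*

$$\|f+\dot f/\sigma\|_{\nu,[0,T]}\le c_N\|f\|_{\nu,[0,T]} .$$

*Proof.* Rescale time so that $\sigma=1$. Then $f$ solves a monic linear differential equation of order $N$ with characteristic roots in $[-1,0]$.

Consider the compact set of all such root tuples together with all unit initial vectors. On this set, $\int_0^1|f|$ is continuous and positive, and $\int_0^1|f+\dot f|$ is continuous. Their ratio is therefore bounded by a constant that depends only on $N$. By translation, the same bound holds on every unit interval.

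Cover $[0,T]$ by unit subintervals with overlap at most two. The weight $\mathrm e^{\nu t}$ varies by a factor of at most $\mathrm e$ on each of them. Summing over the cover proves the claim. ∎
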